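# Testing tree metrics with an optimal number of adaptive queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical clustering and latent tree models assume that pairwise dissimilarities are generated by a tree. We determine how many dissimilarities must be measured to check this assumption. We show that $\Theta(1/\epsilon)$ adaptive queries are necessary and sufficient to distinguish ultrametrics, or tree metrics, from matrices in which an $\epsilon$ fraction of the entries must be changed. The best previous bound was $O(\epsilon^{-4/3})$, which is optimal for non-adaptive one-sided tests. We also show that the error of the best-fitting tree can be estimated, up to an absolute constant factor and an additive $\epsilon$, with $O(\epsilon^{-1}\log^3(1/\epsilon))$ queries. Neither bound depends on the number of points, the shape of the tree, or the distribution from which the points are drawn.

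## 1 Introduction

Many methods of unsupervised learning explain pairwise dissimilarities by a tree. A hierarchical clustering is described by an *ultrametric*, in which the distance between two points is the height at which their clusters merge. In a Gaussian latent tree model with positive correlations, the correlations multiply along paths, so their negative logarithms form a *tree metric*. Each dissimilarity may require an experiment, a human judgement, or the computation of a covariance, as in the query model of Lugosi, Truszkowski, Velona and Zwiernik [12].

Learning the tree takes at least linearly many queries, and quadratically many when its degrees are unbounded [10]. Before paying this cost, one would like to know whether any tree fits the data, and how large the error of the best tree is.

Parnas and Ron [13] formulated the first question as a testing problem. A test must accept tree metrics, and reject matrices that differ from every tree metric in at least an $\epsilon$ fraction of their entries. They showed that $O(\epsilon^{-6})$ queries suffice, for both tree metrics and ultrametrics. Bao, Kannan and Waingarten [3] improved this to $\widetilde O(\epsilon^{-2})$ and proved that non-adaptive tests with one-sided error need $\Omega(\epsilon^{-4/3})$ queries. The recent preprint [14] gives an ultrametric test with $O(\epsilon^{-4/3})$ queries.

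For tests that may choose their queries adaptively, these results leave the complexity between $\epsilon^{-1}$ and $\epsilon^{-4/3}$. As far as we know, this gap had been narrowed only in special cases. When there are two distance values, an ultrametric is a disjoint union of cliques, and Goldreich and Ron [9] gave an adaptive test with $\widetilde O(1/\epsilon)$ queries. Our main result closes the gap in general. The complexity is $\Theta(1/\epsilon)$, with no logarithmic factor.

The second question has been studied as an optimization problem. Cohen-Addad, Fan, Lee and de Mesmay [7] gave a constant-factor approximation of the least number of entries that must be changed to obtain an ultrametric. Charikar and Gao [6] improved the factor to five, and Kipouridis [11] treated tree metrics. These algorithms read the entire matrix. We show that the optimal value can be approximated, up to a constant factor and an additive $\epsilon$, at nearly the cost of testing.

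Both results start from the triples that violate the ultrametric inequality. We give each such triple a scale, which measures the mass of the balls around its two short sides. The error of the best tree turns out to be comparable to the mass of the pairs that lie in many violating triples of some scale. Searching one scale costs about $1/\epsilon$ queries, and this leads to the estimator.

The test cannot afford to search the scales separately. It first builds the tree spanned by about $\epsilon^{-1/2}$ random points. We show that a random pair can be checked against this tree with a constant expected number of queries, although locating a single point may take $\epsilon^{-1/2}$ queries. The violations that this check misses lie in small neighborhoods. There, finding a point is expensive, while comparing the points already found is cheap. We therefore prove that a sample of constant expected size reveals a violation with probability proportional to the error of the best tree.

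As in [3, 13, 14], the oracle is exact and errors are counted entry by entry. This models gross errors in some measurements, rather than small noise in all of them. Our constants are large, and we have not tried to optimize them.

Section 2 states the results and reduces them to the case of ultrametrics. Sections 3, 4 and 5 develop the tools described above. The test is analyzed in Section 6 and the estimator in Section 7.

## 2 Problem setup and main results

Let $V$ be a finite set, and let $\mu$ be a probability measure that gives positive mass to each point of $V$. We also write $\mu$ for the product measures on $V^2$ and $V^3$. A *dissimilarity* is a symmetric function $D:V^2\to[0,\infty)$ that vanishes on the diagonal.

**Definition 2.1.** A dissimilarity $D$ is a *tree metric* if the points of $V$ can be placed at vertices of a tree with positive edge lengths so that $D(x,y)$ is the length of the path from $x$ to $y$. A vertex may hold any number of points, including none. It is an *ultrametric* if $D(x,z)\le\max\{D(x,y),D(y,z)\}$ for all $x,y,z$.

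Define
$$\delta_{\rm tree}(D)=\min_{D'\text{ tree metric}}\mu\{(x,y):D(x,y)\ne D'(x,y)\},$$
and define $\delta_{\rm ult}(D)$ in the same way. Since ultrametrics are tree metrics, $\delta_{\rm tree}\le\delta_{\rm ult}$.

An algorithm may draw independent points from $\mu$ and query $D$ on pairs of points. It need not know $\mu$. Uniform $\mu$ gives the model of [3, 13]. Unless stated otherwise, random points are independent with law $\mu$, and all constants are absolute.

### 2.1 Testing for a tree

**Theorem 2.2.** *Let $\delta$ be either $\delta_{\rm ult}$ or $\delta_{\rm tree}$, and let $0<\epsilon<1/2$. There is an adaptive randomized test with the following properties:*

*(i) if $\delta(D)=0$, it always accepts;*

*(ii) if $\delta(D)\ge\epsilon$, it rejects with probability at least $2/3$.*

*The test draws $O(1/\epsilon)$ points and makes $O(1/\epsilon)$ queries.*

By the lower bound of [3], no non-adaptive test has these properties. A standard planting argument shows that the bound is optimal even among adaptive tests with two-sided error.

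**Proposition 2.3.** *Let $\epsilon\le1/64$, and let $\mu$ be uniform on $n\ge\epsilon^{-1/2}$ points. Distinguishing $\delta_{\rm ult}(D)=0$ from $\delta_{\rm tree}(D)\ge2\epsilon$ with success probability $2/3$ requires at least $1/(48\epsilon)$ queries.*

*Proof.* Let $D_0$ equal $2$ off the diagonal, and let $k=\lceil n\sqrt\epsilon\rceil\le2n\sqrt\epsilon\le n/4$. Choose disjoint sets $P,Q,P',Q'$ of size $k$ uniformly at random. Obtain $D_1$ from $D_0$ by raising the entries between $P$ and $Q$ to $3$.

For a quadruple in $P\times Q\times P'\times Q'$, the three perfect matchings have total lengths $5,4,4$. In a tree metric the largest of these sums is attained at least twice [5]. Each unordered pair lies in at most $k^2$ of the $k^4$ quadruples, so $\delta_{\rm tree}(D_1)\ge2k^2/n^2\ge2\epsilon$.

Fix the randomness of an algorithm that makes at most $q$ queries, and run it on $D_0$. Each query meets a raised entry with probability at most $2k^2/(n(n-1))\le16\epsilon$. If none does, the run on $D_1$ is identical. Hence $16\epsilon q\ge1/3$. ∎

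### 2.2 Estimating the error of the best tree

The test of Theorem 2.2 is allowed to reject a matrix that is extremely close to a tree metric. The next result tolerates errors.

**Theorem 2.4.** *Let $\delta$ be either $\delta_{\rm ult}$ or $\delta_{\rm tree}$, and let $0<\epsilon<1/2$. There is an adaptive randomized algorithm whose output $\widehat\delta$ satisfies*
$$\delta(D)\le\widehat\delta\le C\,\delta(D)+\epsilon$$
*with probability at least $2/3$, where $C$ is an absolute constant. It makes $O(\epsilon^{-1}\log^3(1/\epsilon))$ queries.*

By Proposition 2.3, this is optimal up to the logarithmic factor. We do not know whether that factor can be removed.

### 2.3 From tree metrics to ultrametrics

It is convenient to allow negative entries. An *array* is a symmetric function $M$ on $V^2$ with real values off the diagonal and $M(x,x)=-\infty$. Ultrametric arrays are defined by the same inequality as before. Let $\delta(M)$ be the least mass of pairs on which $M$ differs from an ultrametric array.

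If $M$ agrees with a dissimilarity $D$ off the diagonal, then $\delta(M)=\delta_{\rm ult}(D)$. Indeed, if $m_0$ is the smallest off-diagonal entry of $M$, an ultrametric array $U$ can be replaced off the diagonal by $\max\{U,m_0\}$ without creating disagreements.

We use the classical Farris transform; see [1, 11, 14] for reductions of this kind. Given a root $r\in V$, put $\ell(x)=D(r,x)$ and
$$M_r(x,y)=D(x,y)-\ell(x)-\ell(y)\qquad(x\ne y).$$
Let $\beta_r$ be the mass of the pairs $x\neq y$ that violate
$$0\le-M_r(x,y)/2\le\min\{\ell(x),\ell(y)\}.\tag{1}$$

**Lemma 2.5.** *For every $r$, we have $\delta_{\rm tree}(D)\le\delta(M_r)+\beta_r$, and the right-hand side vanishes if $D$ is a tree metric. For random $r$, its expectation is at most $6\,\delta_{\rm tree}(D)$.*

*Proof.* In a tree metric, $-M_r(x,y)/2$ is the length of the common part of the paths from $r$ to $x$ and to $y$. So (1) holds and $M_r$ is ultrametric.

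For general $D$, let $F$ be the set of pairs on which $D$ differs from a closest tree metric. By the previous paragraph, each of $\delta(M_r)$ and $\beta_r$ is at most the mass of the pairs $(x,y)$ for which one of $(x,y),(x,r),(y,r)$ lies in $F$. This mass has expectation at most $3\mu(F)$.

Finally, let $U$ be an ultrametric array closest to $M_r$, and put
$$g(x,y)=\max\bigl\{0,\min\{-U(x,y)/2,\ell(x),\ell(y)\}\bigr\}.$$
Then $g(x,x)=\ell(x)$ and $g(x,z)\ge\min\{g(x,y),g(y,z)\}$. Take a segment $[0,\ell(x)]$ for each $x$, and identify the segments of $x$ and $y$ along $[0,g(x,y)]$. The identifications are transitive, and the result is a tree. The far ends of the segments are at distance $\ell(x)+\ell(y)-2g(x,y)$. This equals $D(x,y)$ whenever $U(x,y)=M_r(x,y)$ and (1) holds. ∎

A query to $M_r$ costs three queries to $D$. To test $D$, we take any root, test $M_r$ with parameter $\epsilon/2$, and check (1) on $O(1/\epsilon)$ random pairs.

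To estimate $\delta_{\rm tree}(D)$, we draw $r$ at random. With probability at least $0.9$, we have $\delta(M_r)+\beta_r\le60\,\delta_{\rm tree}(D)$. By Chebyshev's inequality, the frequency $\widetilde\beta$ of violations of (1) among $O(1/\epsilon)$ random pairs satisfies $|\widetilde\beta-\beta_r|\le\beta_r/2+\epsilon/8$ with probability at least $0.99$. In that case $2\widetilde\beta+\epsilon/4$ lies in $[\beta_r,3\beta_r+\epsilon/2]$. We add this number to an estimate of $\delta(M_r)$ with parameter $\epsilon/2$.

It therefore suffices to prove both theorems for arrays, with success probability $0.9$ in Theorem 2.4. From now on, $M$ is an array and $\delta=\delta(M)$.

## 3 Heavy pairs

For $F\subseteq V^2$, write $F(x)=\{y:(x,y)\in F\}$. The *sides* of a triple are its three pairs, with lengths given by $M$. A triple is *bad* if one side is strictly longer than the other two. Those two are its *short sides*, and their common point is its *apex*. The points of a bad triple are distinct, and $M$ is ultrametric exactly when it has no bad triple.

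A *cover* is a symmetric set of pairs that contains a side of every bad triple. The pairs on which $M$ differs from a closest ultrametric form a cover of mass $\delta$.

Let $B_t(x)=\{y:M(x,y)\le t\}$, let $b_t(x)=\mu(B_t(x))$, and let $b(x,y)=b_{M(x,y)}(x)$. The balls around $x$ are nested, so for every $\rho>0$,
$$\mu\{y:b(x,y)\le\rho\}\le\rho.\tag{2}$$
Let $H_\rho=\{(x,y):b(x,y)\le\rho,\ b(y,x)\le\rho\}$. Let $T_\rho$ be the set of bad triples with both short sides in $H_\rho$, and put
$$w_\rho(x,y)=\mu\{z:(x,y,z)\in T_\rho\}.$$
If $(x,y,z)\in T_\rho$, then $z\in H_\rho(x)\cup H_\rho(y)$, and there are three choices for the apex. Hence (2) gives
$$w_\rho(x,y)\le2\rho,\qquad\mathbf E_y\,w_\rho(x,y)\le3\rho^2.\tag{3}$$

Fix $\gamma=1/320$. For a power of two $\eta\le1/2$, let $\mathcal R=\{1,\frac12,\frac14,\dots,\eta\}$ be the set of *scales*. For $\rho\in\mathcal R$ define
$$S_\rho=\{(x,y):w_\rho(x,y)\ge\gamma\rho\},\qquad L_\rho=\{(x,y):w_{4\rho}(x,y)\ge\gamma\rho/2\}.$$
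Then $S_\rho\subseteq L_\rho$, and by (3) and Markov's inequality,
$$\mu(L_\rho(x))\le96\rho/\gamma\quad\text{for every }x.\tag{4}$$
Let $S=\bigcup_{\rho\in\mathcal R}S_\rho$ and $L=\bigcup_{\rho\in\mathcal R}L_\rho$. We call the pairs in $S$ *heavy*. Rounding $u$ up to a scale, and using $w_u=w_1$ for $u\ge1$, we get
$$w_u(x,y)<2\gamma u\quad\text{whenever }(x,y)\notin S\text{ and }u\ge\eta.\tag{5}$$

**Theorem 3.1.** *There are constants $C_0,C_1\ge1$ such that, for every $\eta$,*

*(i) $\delta\le C_0(\mu(S)+\eta)$;*

*(ii) $\mu(L)\le C_1\mu(F)$ for every cover $F$.*

*Consequently, $\mu(L)\le C_1\delta$, and every cover has mass at least $\delta/(C_0C_1)$.*

The proof of (i) discards pairs until those that remain join points with nearly equal neighborhoods. This idea is used for correlation clustering in [8], and related clustering arguments are applied to ultrametrics in [7].

*Proof.* The last sentence follows by applying (ii) to a cover of mass $\delta$, and by combining (i) and (ii) as $\eta\to0$.

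To prove (ii), put $f(x)=\mu(F(x))$. If $(x,y)\in L_\rho\setminus F$, every $z$ counted by $w_{4\rho}(x,y)$ lies in $F(x)\cup F(y)$. So $\rho\le4\max\{f(x),f(y)\}/\gamma$. By (4),
$$\mu(L\setminus F)\le2\,\mathbf E_x\sum_{\rho\in\mathcal R:\ \rho\le4f(x)/\gamma}\frac{96\rho}{\gamma}\le\frac{1536}{\gamma^2}\,\mu(F).$$

We prove (i) in three steps.

**Step 1: Few pairs have unbalanced balls.** Call an ordered pair $(x,y)$ *rising* if $b(y,x)>4b(x,y)$. Let $\lambda$ be the mass of the rising pairs. We claim that $\lambda\le2(\mu(S)+\eta)$.

Fix $y$, and consider the disjoint sets
$$I=\{x:(x,y)\text{ is rising and not heavy}\},\qquad O=\{z:(y,z)\text{ is rising}\}.$$
We show that $\mu(I)\le\eta+\mu(O)/2$. Assume that $I$ is nonempty. Choose $x\in I$ that maximizes $t=M(x,y)$, and put $d=b_t(y)$. Then $I\subseteq B_t(y)\setminus O$ and $b_t(x)<d/4$. If $d<\eta$, we are done.

Otherwise, take any $z\in B_t(y)\setminus(B_t(x)\cup O)$. The triple $(x,y,z)$ is bad with apex $y$. Its short sides lie in $H_{4d}$, because $b(z,y)\le4b(y,z)\le4d$. By (5),
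$$\mu(B_t(y)\setminus O)\le d/4+8\gamma d\le d/3.$$
Thus $\mu(I)\le d/3\le\mu(O)/2$. Averaging over $y$ gives $\lambda-\mu(S)\le\eta+\lambda/2$, which is the claim.

**Step 2: Discarding pairs.** Let $F_0$ consist of the heavy pairs and the pairs that are rising in either direction. Then $\mu(F_0)\le5(\mu(S)+\eta)$, and
$$(x,z)\notin F_0\ \text{ and }\ M(x,z)\le t\quad\Longrightarrow\quad(x,z)\in H_{4b_t(x)}.\tag{6}$$
For a symmetric set $F$, form $F^+$ by adding, in both orders, all pairs $(x,y)$ with $b(x,y)\le40\mu(F(x))+\eta$. By (2), $\mu(F^+)\le81\mu(F)+2\eta$. Put $F_1=F_0^+$ and $F_2=F_1^+$. Then $\mu(F_2)\le C_0(\mu(S)+\eta)$ for a constant $C_0$.

We use the Jaccard distance between balls,
$$J_t(x,y)=\frac{\mu(B_t(x)\,\triangle\,B_t(y))}{\mu(B_t(x)\cup B_t(y))},$$
which satisfies the triangle inequality. We claim that
$$(x,y)\notin F_1\ \text{ and }\ M(x,y)\le t\quad\Longrightarrow\quad J_t(x,y)\le1/10.\tag{7}$$
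Indeed, $b_t(x)>40\mu(F_0(x))+\eta$. By (6), every $z\in B_t(x)\setminus B_t(y)$ outside $F_0(x)$ gives a triple $(x,y,z)\in T_{4b_t(x)}$. By (5),
$$\mu(B_t(x)\setminus B_t(y))\le\mu(F_0(x))+8\gamma b_t(x)\le b_t(x)/20.$$
Adding the same bound with $x$ and $y$ exchanged proves (7).

**Step 3: The remaining pairs fit an ultrametric.** Let $x_0,\dots,x_k$, with $k\geq1$, be a path whose consecutive pairs lie outside $F_2$ and have length at most $t$. Each of its points satisfies $b_t(x_i)>40\mu(F_1(x_i))+\eta$. Put
$$u_i=\mu(B_t(x_0)\cup B_t(x_i)),\qquad Z_i=\bigl(B_t(x_0)\cap B_t(x_i)\bigr)\setminus\bigl(F_1(x_0)\cup F_1(x_i)\bigr).$$

Suppose that $J_t(x_0,x_{i-1})\le2/10$, as is the case for $i=1$. By (7), $J_t(x_0,x_i)\le3/10$. Therefore
$$\mu(Z_i)\ge\left(\tfrac7{10}-\tfrac2{40}\right)u_i\ge u_i/2.$$
Take any $z\in Z_i$ and apply (7) to $(x_0,z)$ and $(x_i,z)$. This improves the bound to $J_t(x_0,x_i)\le2/10$. By induction, $\mu(Z_k)\ge u_k/2$.

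If $M(x_0,x_k)>t$, then by (6) every $z\in Z_k$ gives a triple $(x_0,x_k,z)\in T_{4u_k}$. Since $u_k\ge\eta$ and $u_k/2>8\gamma u_k$, the pair $(x_0,x_k)$ is heavy by (5). In particular, it belongs to $F_2$.

For $x\ne y$, let $U(x,y)$ be the least $t$ for which such a path joins $x$ to $y$. If there is no such path, let $U(x,y)$ be the largest entry of $M$. Then $U$ is ultrametric. For $(x,y)\notin F_2$, the one-edge path gives $U(x,y)\le M(x,y)$, and the previous paragraph gives the reverse inequality. Hence $\delta\le\mu(F_2)$. ∎

## 4 Bad triples in small samples

Let $\pi(m)$ be the probability that $3m$ random points contain a bad triple. In the next lemma, the weights $m^{-3/2}$ matter because they define a distribution on the powers of two that has finite mean.

**Lemma 4.1.** *There is a constant $\kappa>0$ such that, if $\delta>0$, then*
$$\sum_{m\in\{1,2,4,\dots\},\ m\le4C_0/\delta}m^{-3/2}\,\pi(m)\ \ge\ \kappa\,\delta.$$

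*Proof.* We start with a second moment bound of the kind used in [3]. Put $\tau_\rho=\mu(T_\rho)$, and let $m\le1/\rho$. Draw points $x_i,y_i,z_i$ for $1\le i\le m$. Let $Z$ count the index triples $(i,j,k)$ with $(x_i,y_j,z_k)\in T_\rho$, so that $\mathbf EZ=m^3\tau_\rho$. Group pairs of index triples by the number of coordinates in which they differ. By (3),
$$\mathbf EZ^2\le\bigl(1+3m\cdot2\rho+3m^2\cdot3\rho^2\bigr)\mathbf EZ+(\mathbf EZ)^2\le16\,\mathbf EZ+(\mathbf EZ)^2.$$
The Cauchy–Schwarz inequality now gives
$$\pi(m)\ge\tfrac1{17}\min\{1,m^3\tau_\rho\}\qquad\text{for }m\le1/\rho.\tag{8}$$

Choose $\eta$ with $\delta/(4C_0)<\eta\le\delta/(2C_0)$. Theorem 3.1(i) gives $\mu(S)\ge\eta$. By Markov's inequality, $\mu(S_\rho)\le\tau_\rho/(\gamma\rho)$, so $\sum_{\rho\in\mathcal R}\tau_\rho/\rho\ge\gamma\eta$. Let $\mathcal R'$ be the set of scales with $\tau_\rho\ge\gamma\eta^2/4$. Since $\sum_{\rho\in\mathcal R}1/\rho\le2/\eta$,
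$$\sum_{\rho\in\mathcal R'}\tau_\rho/\rho\ge\gamma\eta/2.\tag{9}$$

Suppose first that $\tau_\rho\le\rho^3$ for all $\rho\in\mathcal R'$. Then (8) with $m=1/\rho$ gives $\tau_\rho/\rho\le17m^{-2}\pi(m)$, and the lemma follows from (9).

Otherwise, take $\rho\in\mathcal R'$ with $\tau_\rho>\rho^3$. Let $m$ be the largest power of two with $m^3\tau_\rho\le1$. Then $1\le m\le1/\rho\le4C_0/\delta$ and $m^3\tau_\rho>1/8$, so $\pi(m)\ge1/136$ by (8). Also, $m^{-3/2}\ge\sqrt{\tau_\rho}\ge\sqrt\gamma\,\eta/2$. This single term of the sum is large enough. ∎

## 5 The tree spanned by random pivots

Comparing points with the tree spanned by a sample goes back to Parnas and Ron [13]. We build this tree with the pivot rule of [2, 7], stopped after $s$ steps.

Let $p_1,\dots,p_s$ be random points, called *pivots*. For $k=0,\dots,s$ we define a partition of $V$ into *classes*, and a *cap* $c_k(x)$ that is constant on each class. We write $x\sim_ky$ if $x$ and $y$ are in the same class at time $k$.

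At time $0$ there is one class, with cap $+\infty$. At step $k$, put
$$c_k(x)=\begin{cases}\min\{c_{k-1}(x),M(x,p_k)\}&\text{if }x\sim_{k-1}p_k,\\ c_{k-1}(x)&\text{otherwise,}\end{cases}$$
and split the class of $p_k$ according to the value of $c_k$.

To *locate* a point is to query it against all $s$ pivots. Once the pivots have been located, this determines the class and cap of the point at every time. The *open pairs* at time $k$ are
$$A_k=\{(x,y):x\sim_ky,\ M(x,y)<c_k(x)\}.$$
These sets are symmetric and decreasing, and $A_0=V^2$. We write $A=A_s$.

### 5.1 Exposed pairs

A pair $(x,y)$ is *exposed at step $k$* if $x,y,p_k$ lie in one class at time $k-1$ and form a bad triple after their side lengths are truncated at the cap of that class. Truncation cannot create a bad triple, so $(x,y,p_k)$ is then bad for $M$. Let $\mathcal E$ be the set of pairs exposed at some step.

Suppose that $x\sim_{k-1}y\sim_{k-1}p_k$ and $M(x,y)\le c_{k-1}(x)$. The truncated lengths are then $M(x,y)$, $c_k(x)$ and $c_k(y)$. If the pair is not exposed at step $k$, it follows that
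$$M(x,y)\le\max\{c_k(x),c_k(y)\},\quad\text{with equality if }c_k(x)\ne c_k(y).\tag{10}$$
By induction on $k$,
$$x\sim_ky\ \text{ and }(x,y)\text{ is not exposed at steps }1,\dots,k\quad\Longrightarrow\quad M(x,y)\le c_k(x).\tag{11}$$

**Lemma 5.1.** *If a bad triple has no side in $\mathcal E$, then both of its short sides are in $A$.*

*Proof.* Suppose that its three points first fail to lie in one class at time $k$. Their caps at time $k$ are not all equal. Let $c$ be the largest. By (10) and (11), every side has length at most $c$. Two of the sides join a point with cap $c$ to a point with a smaller cap, and both have length exactly $c$. So the triple is not bad, a contradiction.

The three points therefore lie in one class at time $s$. By (11), the long side is at most the cap, so the short sides are strictly below it. ∎

### 5.2 Checking a pair

Assume that the pivots have been located. To *inspect* a triple is to query its sides and reject $M$ if the triple is bad.

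**Procedure Walk$(x,y)$.** Query $M(x,y)$. For $k=1,\dots,s$, as long as $(x,y)\in A_{k-1}$, inspect $(x,y,p_k)$ if $p_k\sim_{k-1}x$.

The answers determine the classes and caps of $x$ and $y$ for as long as the pair stays open. So the procedure can be carried out, and it decides whether $(x,y)\in A$.

**Procedure Check$(x,y)$, for a located point $y$.** Run Walk$(x,y)$. Then, if $c_k(y)<M(x,y)$ for some $k$, inspect $(x,y,p_k)$ for the least such $k$.

**Lemma 5.2.** *If $(x,y)\in\mathcal E$, then* Check$(x,y)$ *rejects.*

*Proof.* Let $k$ be the first step at which the pair is exposed. By (11), $M(x,y)\le c_{k-1}(y)$. If the inequality is strict, then $(x,y)\in A_{k-1}$, and Walk inspects $(x,y,p_k)$ unless it has already rejected.

If equality holds, $(x,y)$ must be the long side of the truncated triple. Then $c_k(y)<M(x,y)=c_{k-1}(y)$, so $k$ is the index used in the final inspection. ∎

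**Lemma 5.3.** *With expectations taken also over the pivots:*

*(i) for random $x$ and $y$,* Walk$(x,y)$ *makes at most $13$ queries in expectation;*

*(ii) $\mathbf E\,\mu(A)\le2/s$.*

*Proof.* (i) We ignore the savings from early rejection. Let $N$ be the number of steps $k$ with $(x,y)\in A_{k-1}$ and $p_k\sim_{k-1}x$. The procedure makes at most $1+2N$ queries.

Say that step $k$ *advances* a pair if it separates two points that were in one class, or if the pair lies in $A_{k-1}\setminus A_k$. Every pair is advanced at most twice.

Condition on $p_1,\dots,p_{k-1}$, and suppose that step $k$ is counted by $N$. We claim that one of the points $x,y,p_k$, if used as the $k$th pivot, would advance the pair formed by the other two. If the three truncated lengths are not all equal, one of the points has two incident sides of different truncated lengths. That point separates the other two. If the lengths are all equal, they equal $M(x,y)$. Then $p_k$ lowers the cap of $x$ to $M(x,y)$, and $(x,y)$ ceases to be open.

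Under this conditioning, $x,y,p_k$ are exchangeable. Hence
$$\mathbf P(\text{step }k\text{ is counted by }N)\le3\,\mathbf P(\text{step }k\text{ advances }(x,y)).$$
Summing over $k$ gives $\mathbf EN\le6$.

(ii) This is the analogue of a standard bound for pivoting in graphs [4]. Fix $x$ and put $a_k=\mu(A_k(x))$. If $p_{k+1}\in A_k(x)$, every $y\in A_k(x)$ with $M(x,y)\ge M(x,p_{k+1})$ leaves this set. By symmetry, such pairs $(y,p_{k+1})$ have mass at least $a_k^2/2$.

By Jensen's inequality, $\alpha_k=\mathbf Ea_k$ satisfies $\alpha_{k+1}\le\alpha_k-\alpha_k^2/2$. So $1/\alpha_{k+1}\ge1/\alpha_k+1/2$ as long as $\alpha_{k+1}>0$, and $\alpha_s\le2/s$. ∎

### 5.3 The remaining violations

Put $a(v)=\mu(A(v))$. When $a(v)>0$, let $\mu_v$ be $\mu$ conditioned on $A(v)$, and define two quantities:

- $\delta_v$ is the distance to ultrametrics of the restriction of $M$ to $A(v)$, measured with $\mu_v$;
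- $\omega_v$ is the probability that $(y,z)\notin A$ for independent $y,z$ with law $\mu_v$.

Set both to zero when $a(v)=0$. If $y,z\in A(v)$ and $(y,z)\notin A$, then $M(y,z)\ge c_s(v)$, so $(v,y,z)$ is bad.

**Lemma 5.4.** *For every choice of the pivots,*
$$\frac{\delta}{C_0C_1}\le\mu(\mathcal E)+144\,\mathbf E_v[a(v)\omega_v]+7\,\mathbf E_v[a(v)\delta_v].$$

*Proof.* By Theorem 3.1, it is enough to find a cover whose mass is at most the right-hand side.

Put $\bar\omega=\mathbf E_v[a(v)\omega_v]$. For $(x,y)\in A$, let $j(x,y)=\mu(A(x)\setminus A(y))/a(x)$. The integral of $j$ over $A$ equals $\bar\omega$. Call $(x,y)\in A$ *weak* if $j(x,y)>1/8$ or $j(y,x)>1/8$. The weak pairs have mass at most $16\bar\omega$.

Call a point $x$ *weak* if the points that form a weak pair with it have mass more than $a(x)/4$. The pairs in $A$ with a weak endpoint have mass at most $2\cdot4\cdot16\bar\omega=128\bar\omega$.

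For each $v$ with $a(v)>0$, let $F_v\subseteq A(v)^2$ cover the bad triples inside $A(v)$, with $\mu(F_v)=a(v)^2\delta_v$. Define
$$\varphi(x,y)=\mathbf E_v\bigl[\mathbf 1\{(x,y)\in F_v\}/a(v)\bigr],$$
where points with $a(v)=0$ contribute zero. The mean of $\varphi$ is $\mathbf E_v[a(v)\delta_v]$. So the pairs with $\varphi\ge1/7$ have mass at most $7\,\mathbf E_v[a(v)\delta_v]$.

Let $F$ consist of $\mathcal E$, the weak pairs, the pairs in $A$ with a weak endpoint, and the pairs with $\varphi\ge1/7$. Its mass satisfies the required bound.

To see that $F$ is a cover, take a bad triple $(x,y,z)$ with apex $x$ and no side of the first three kinds. By Lemma 5.1, $(x,y)$ and $(x,z)$ lie in $A$. Neither pair is weak, and $x$ is not weak. Hence the points $v\in A(x)\cap A(y)\cap A(z)$ for which $(x,v)$ is not weak have mass at least
$$\left(1-\tfrac18-\tfrac18-\tfrac14\right)a(x)=a(x)/2.$$
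For each such $v$, the inequality $j(v,x)\le1/8$ gives $a(v)\le8a(x)/7$, and $F_v$ contains a side of the triple. The values of $\varphi$ on the three sides therefore sum to at least $7/16$. One of them is at least $7/48>1/7$. ∎

## 6 Testing ultrametrics

### 6.1 Testing procedure

Put $\theta=\epsilon/(16C_0C_1)$ and $s=\lceil\theta^{-1/2}\rceil$. Let $\Lambda$ be a sufficiently large integer constant.

**Pivots.** Draw and locate $p_1,\dots,p_s$.

**Search for exposed pairs.** Repeat $\Lambda s$ times: draw a point $y$ and locate it, then run Check$(x,y)$ for $s$ new random points $x$.

**Search in neighborhoods.** Repeat $\Lambda s^2$ times: draw $v$ and $x$, and run Walk$(v,x)$. If $(v,x)\in A$, do the following.

1. Choose $m$ among the powers of two in $[1,4C_0/\theta]$, with probability proportional to $m^{-3/2}$.
2. Draw new points $y$ and run Walk$(v,y)$ on each, until $3m$ of the draws have fallen in $A(v)$.
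3. Query all pairs among these $3m$ points and $v$, and look for a bad triple among them.

**Decision rule.** Reject as soon as a bad triple is found. Accept if none is found, or if the number of queries reaches a budget of order $1/\epsilon$, fixed in Step 3 below.

### 6.2 Proof of Theorem 2.2

**Step 1: Ultrametric inputs.** The test rejects only after finding a bad triple, so it always accepts when $\delta=0$.

**Step 2: Inputs far from ultrametrics.** Suppose that $\delta\ge\epsilon$. Ignore the budget for now, and condition on the pivots. Points with $\delta_v<\theta$ contribute at most $7\theta$ to the last term in Lemma 5.4. So either $\mu(\mathcal E)\ge2\theta$, or
$$144\,\mathbf E_v[a(v)\omega_v]+7\,\mathbf E_v\bigl[a(v)\delta_v\mathbf 1\{\delta_v\ge\theta\}\bigr]\ge7\theta.\tag{12}$$

In the first case, put $e(y)=\mu(\mathcal E(y))$ and $Y=\{y:e(y)>1/s\}$. We claim that $\mathbf E_y\min\{e(y),1/s\}\ge1/s^2$. This is clear if $\mu(Y)\ge1/s$. Otherwise, since $\mathcal E$ is symmetric,
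$$2/s^2\le\mu(\mathcal E)\le\mu(Y)^2+2\,\mathbf E_y\bigl[e(y)\mathbf 1\{y\notin Y\}\bigr]\le2\,\mathbf E_y\min\{e(y),1/s\}.$$
By Lemma 5.2, each round of the first search rejects with probability at least
$$\mathbf E_y\bigl[1-(1-e(y))^s\bigr]\ge\tfrac12\,\mathbf E_y\min\{1,s\,e(y)\}\ge\frac1{2s}.$$

In the second case, consider a round of the second search and condition on $v$. With probability $a(v)$, the round obtains $3m$ independent points with law $\mu_v$. The first two of them form a bad triple with $v$ with probability at least $\omega_v$.

The weights $m^{-3/2}$ sum to less than $2$. So if $\delta_v\ge\theta$, Lemma 4.1 applied to $(A(v),\mu_v)$ shows that the sample contains a bad triple with probability at least $\kappa\delta_v/2$. By (12), the round rejects with probability $\Omega(\theta)=\Omega(1/s^2)$.

Given the pivots, the rounds are independent. For large enough $\Lambda$, the test therefore rejects with probability at least $5/6$ in either case.

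**Step 3: Number of queries.** We bound the expected cost without the budget and without early rejection. Locating the pivots takes at most $s^2$ queries. By Lemma 5.3(i), the first search takes $O(s^2)$ queries in expectation.

For the second search, condition on the pivots and on $v$. Let $q(v)$ be the expected cost of Walk$(v,y)$ for random $y$. If $a(v)>0$, Wald's identity shows that finding one point of $A(v)$ costs $q(v)/a(v)$ in expectation. So the expected cost of a round is at most
$$q(v)+a(v)\left(3\,\mathbf E[m]\,\frac{q(v)}{a(v)}+9\,\mathbf E[m^2]\right)=(1+3\,\mathbf E[m])\,q(v)+9\,\mathbf E[m^2]\,a(v).$$
The right-hand side is also a valid bound when $a(v)=0$.

We have $\mathbf E[m]=O(1)$ and $\mathbf E[m^2]=O(\theta^{-1/2})=O(s)$. Averaging over $v$ and the pivots, Lemma 5.3 gives $\mathbf E\,q(v)\le13$ and $\mathbf E\,a(v)\le2/s$. Each round thus costs $O(1)$ in expectation, and the whole test costs $O(s^2)=O(1/\epsilon)$.

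Set the budget to six times this bound. By Markov's inequality it is reached with probability at most $1/6$, so the rejection probability in Step 2 remains at least $2/3$. Each drawn point is used in a query, where we count repeated and diagonal queries too. Hence the number of draws is also $O(1/\epsilon)$. ∎

## 7 Estimating the distance to ultrametrics

By Theorem 3.1, it suffices to estimate the mass of any set that lies between $S$ and $L$. A pair may be heavy at many scales, so we count it only at the largest scale at which it is detected.

### 7.1 Estimation procedure

Let $\eta$ be the largest power of two below $c\epsilon$, and let $K=\lceil C'\log(1/\eta)\rceil$. Here $c$ is a small constant and $C'$ is a large one.

**Reference samples.** For each $\rho\in\mathcal R$, draw independent samples $Z_\rho$ and $W_\rho$ of $K/\rho$ points each. Sample points are counted with multiplicity. Define
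$$N_\rho(x)=\bigl\{y:\ \#\{z\in Z_\rho:M(x,z)\le M(x,y)\}\le2K\bigr\}.$$
A point $z\in W_\rho$ is a *witness* for $(x,y)$ if $(x,y,z)$ is bad and each of its short sides $(u,u')$ satisfies $u'\in N_\rho(u)$ and $u\in N_\rho(u')$. A pair is *flagged at scale $\rho$* if it has at least $3\gamma K/4$ witnesses in $W_\rho$.

**Statistic.** For each $\rho\in\mathcal R$, perform $\rho/\eta$ independent rounds. In a round, draw a point $x$ and a sample $Y$ of $1/\rho$ points. Count the $y\in Y$ for which $\rho$ is the largest scale at which $(x,y)$ is flagged. Let $\widehat h$ be $\eta$ times the total count over all rounds and scales.

Step 3 below describes the queries that produce these counts.

### 7.2 Proof of Theorem 2.4

**Step 1: Accuracy of the reference samples.** Call a point $x$ *accurate* if, for all $\rho\in\mathcal R$,
$$\{y:b(x,y)\le\rho\}\subseteq N_\rho(x)\subseteq\{y:b(x,y)\le4\rho\}.\tag{13}$$
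For a fixed $\rho$, this depends only on the sample counts in two balls around $x$. They are the largest ball of mass at most $\rho$ and the smallest ball of mass greater than $4\rho$, when these exist. By Chernoff's bound, a fixed point fails to be accurate with probability at most $2|\mathcal R|e^{-K/3}$.

Call a pair *accurate* if, for all $\rho$, it is flagged at scale $\rho$ when it lies in $S_\rho$, and is not flagged at scale $\rho$ when it lies outside $L_\rho$.

Suppose that $x$, $y$ and all points of $W_\rho$ are accurate. The number of witnesses for $(x,y)$ then lies between
$$\#\{z\in W_\rho:(x,y,z)\in T_\rho\}\quad\text{and}\quad\#\{z\in W_\rho:(x,y,z)\in T_{4\rho}\}.$$
The first count is binomial with mean at least $\gamma K$ if $(x,y)\in S_\rho$. The second is binomial with mean less than $\gamma K/2$ if $(x,y)\notin L_\rho$. In each case the count falls on the wrong side of $3\gamma K/4$ with probability $e^{-\Omega(K)}$.

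The samples $W_\rho$ contain at most $2K/\eta$ points in total and are independent of the samples $Z_\rho$. The rounds involve $|\mathcal R|/\eta$ pairs $(x,y)$, drawn independently of all reference samples. Let $\mathcal G$ be the event that all these pairs, their endpoints, and all points of the samples $W_\rho$ are accurate. For large enough $C'$, a union bound gives $\mathbf P(\mathcal G)\ge0.99$.

**Step 2: Accuracy of the statistic.** Condition on the reference samples only. Let $G_\rho$ consist of $S_\rho$ and the pairs of $L_\rho$ that are flagged at scale $\rho$. An accurate pair belongs to $G_\rho$ exactly when it is flagged at that scale.

Put $h=\mu(\bigcup_\rho G_\rho)$. Since $S_\rho\subseteq G_\rho\subseteq L_\rho$, Theorem 3.1 gives
$$\delta\le C_0(h+\eta),\qquad h\le C_1\delta.\tag{14}$$

Define $\widetilde h$ in the same way as $\widehat h$, with membership in $G_\rho$ in place of being flagged. Then $\widetilde h=\widehat h$ on $\mathcal G$. Each scale uses $1/\eta$ pairs, so $\mathbf E\widetilde h=h$.

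Let $X$ be the count that one round contributes to $\widetilde h$. Given $x$, it is binomial with mean at most $96/\gamma$, by (4). Hence $\mathbf EX^2\le C_2\,\mathbf EX$, where $C_2=1+96/\gamma$. The rounds are independent, so $\operatorname{Var}\widetilde h\le C_2\eta h$. By Chebyshev's inequality, with probability at least $0.99$,
$$|\widetilde h-h|\le10\sqrt{C_2\eta h}\le h/2+50C_2\eta.\tag{15}$$

The algorithm outputs
$$\widehat\delta=C_0\bigl(2\widehat h+(100C_2+1)\eta\bigr).$$
When $\mathcal G$ and (15) hold, (14) gives
$$\delta\le\widehat\delta\le3C_0C_1\delta+C_0(200C_2+1)\eta.$$
The last term is at most $\epsilon$ if $c$ is small enough.

**Step 3: Number of queries.** Consider a round at scale $\rho$. To *expand* a point $u$ is to query it against $x$ and all points of $Z_\rho$, $W_\rho$ and $Y$. This takes $O(K/\rho)$ queries and reveals which of these points lie in $N_\rho(u)$. We expand:

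1. the point $x$;
2. the points of $Y$ and $W_\rho$ that lie in $N_\rho(x)$;
3. the points of $W_\rho$ that lie in $N_\rho(y)$ for some $y\in Y\cap N_\rho(x)$, and the points of $Y$ that lie in $N_\rho(z)$ for some $z\in W_\rho\cap N_\rho(x)$.

The two short sides of a bad triple connect its three points. So whenever $z$ is a witness for $(x,y)$, all three points are expanded. We therefore find exactly the pairs of the round that are flagged at scale $\rho$.

On $\mathcal G$, we can bound the number of expansions by replacing each $N_\rho(u)$ with the deterministic set $\{u':b(u,u')\le4\rho\}$ from (13). This set has mass at most $4\rho$ by (2). The resulting bound has expectation at most $1+4(K+1)+32K=O(K)$, which corresponds to $O(K^2/\rho)$ queries.

For each flagged pair $(x,y)$, we must also decide whether it is flagged at a larger scale $\rho'$. We use the same method at scale $\rho'$, with the single point $y$ in place of $Y$. Apart from $x$ and $y$, it expands only points of $W_{\rho'}$ that lie in $N_{\rho'}(x)\cup N_{\rho'}(y)$. The same replacement bounds the cost, for any fixed pair, by a quantity of mean $O(K^2/\rho')$. Summing over $\rho'>\rho$ gives $O(K^2/\rho)$.

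On $\mathcal G$, this extra work is needed only for pairs in the deterministic set $L_\rho$. By (4), a round contains $O(1)$ such pairs in expectation, and they are independent of the reference samples.

Thus, on $\mathcal G$, the total number of queries is at most a random variable with mean
$$\sum_{\rho\in\mathcal R}\frac\rho\eta\cdot O\!\left(\frac{K^2}\rho\right)=O\!\left(\frac{\log^3(1/\epsilon)}{\epsilon}\right).$$
Stop with an arbitrary output if the number of queries exceeds $100$ times this bound. By Markov's inequality, this adds at most $0.01$ to the failure probability. The estimator therefore succeeds with probability at least $0.97$, which is enough for the reduction of Section 2.3. ∎
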